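# Semidefinite Relaxations of Quadratically Constrained Sets in $R^n$ Have Worst-Case Size $\epsilon^{-\Theta(n)}$ as $\epsilon\to0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima and Tunçel made successive convex relaxation implementable by replacing the sphere of directions with a finite net. The size of such a net is a power of its reciprocal mesh, with an exponent proportional to the dimension. We show that, in the worst case, no construction of semidefinite programming relaxations avoids an exponent of this order. We prove:

- *For every sufficiently large $n$ there is a compact set $F\subseteq[-1,1]^n$, described by $2n$ quadratic inequalities in at most three variables each, such that every semidefinite relaxation of $F$ with accuracy $\epsilon$ has size at least $\epsilon^{-a_0n}$, once $\epsilon$ is small enough in terms of $n$. Here $a_0>0$ is an absolute constant. On the same set, the discretized linear programming method of Kojima and Tunçel attains size $O(\epsilon^{-2(n-1)})$.*

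The lower bound allows arbitrary auxiliary variables and finite disjunctions. It persists, for small enough $\epsilon$, if accuracy is required only in a fixed neighborhood, however small, of one particular objective direction. We also determine what sparsity can save:

- *For a family of quadratically constrained sets indexed by the connected 4-regular graphs, the best exponent of $1/\epsilon$ is the treewidth of the graph, up to absolute multiplicative and additive constants.*

Both lower bounds follow from a theorem that converts a sum-of-squares degree of a nonnegative quartic form into an exponent of $1/\epsilon$.

**Key words** Nonconvex Quadratic Optimization, Successive Convex Relaxation, Discretization, Semidefinite Extension Complexity, Sum of Squares, Treewidth

## 1 Introduction.

Let $F\subseteq R^n$ be a compact set described by finitely many quadratic inequalities. To maximize linear functions over $F$, one replaces $F$ by a larger set $C$ over which they can be maximized by an LP (linear program) or an SDP (semidefinite program). We study how large this program must be if
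$$\sup\{d^Tx:x\in C\}\le\max\{d^Tx:x\in F\}+\epsilon \tag{1}$$
is to hold for all unit vectors $d$, or for all unit vectors $d$ near a given objective direction $c$.

Kojima and Tunçel [13] showed that both requirements can be met by a uniform procedure. Their discretized successive convex relaxation methods use a $\delta$-net of the unit sphere for the first requirement, and a $\delta$-net of a small cap around $c$ for the second. The number of iterations was analyzed by Kojima and Takeda [12] for the conceptual methods and by Tunçel and Xu [22] for the discretized ones. For a fixed cap, however, either net has at least of the order of $\delta^{-(n-1)}$ elements, and each element contributes constraints to every program solved.

It is not evident that this cost belongs to the problem rather than to the method. Outer approximation of the Euclidean ball by half-spaces also needs a net, yet Ben-Tal and Nemirovski [1] approximate the ball by an LP of size $O(n\log(1/\epsilon))$ with auxiliary variables. One could hope that auxiliary variables and semidefinite constraints reduce the size to $\epsilon^{-o(n)}$ for every $F$ with a short quadratic description. We show that they do not. We construct sets $F\subseteq[-1,1]^n$, independent of $\epsilon$ and described by $2n$ sparse quadratic inequalities, with the following properties as $\epsilon\to0$:

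(a) every SDP relaxation satisfying (1) for all $d$ has size $\epsilon^{-\Omega(n)}$;

(b) the same holds if (1) is required only on a fixed cap, however small, around a certain direction $c$;

(c) the discretized LP method of [13] satisfies (1) with size $\epsilon^{-O(n)}$.

Every compact set in $R^n$ has a polyhedral relaxation of accuracy $\epsilon$ with $O(\epsilon^{-(n-1)/2})$ facets, by Dudley's theorem [5]. Thus, up to a constant factor in the exponent, sets described by $2n$ quadratic inequalities are as hard to relax as arbitrary compact sets, and discretization is an optimal way of relaxing the hardest ones.

Two lines of earlier work are closest to ours. The first concerns exact representations. Scheiderer [18] proved that some convex semialgebraic sets are not projections of spectrahedra, and Fawzi [7] gave an elementary proof and further examples. These theorems give no rate in $\epsilon$.

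The second line concerns polytopes of growing dimension. Lee, Raghavendra and Steurer [15] derived lower bounds on SDP size from lower bounds on sum-of-squares degree. Kothari and Lin [14] recently obtained nearly exponential bounds. Pelleriti and Pokutta [17] obtained explicit 0-1 polytopes in $R^n$ that need size $2^{\Omega(n)}$, even for constant-factor approximation. A fixed polytope has an exact finite description, so these bounds do not grow as $\epsilon\to0$. The same is true of lower bounds for particular procedures on 0-1 problems, such as [21], and of the treewidth lower bounds of Faenza, Muñoz and Pokutta [6]. In (a), the logarithm of the size is the product $\Omega(n\log(1/\epsilon))$.

We borrow from both lines. Translates of a nonnegative form that is not a sum of squares, examined at a small scale, are the obstruction in [18, 7]. Testing a factorization with a functional that is nonnegative on squares of low degree is the approach of [15]. Splitting a square off a smoothed factor, and repeating on the positive semidefinite remainder, is an idea of [14]. Sparse parity systems are used to keep the dimension small in [9, 17]. The new part is an argument, based on configurations of points and lines in the plane, that allows arbitrarily many rounds of splitting with no increase in the dimension of $F$ and no loss in the exponent.

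Section 2 gives the definitions and Section 3 states the results. Section 4 outlines the proofs and collects the lemmas. The three theorems are proved in Sections 5, 6 and 7.

## 2 Notation and Definitions.

We write $\mathcal S^N_+$ for the cone of real symmetric positive semidefinite matrices of order $N$, and $P\bullet Q=\operatorname{tr}(PQ)$. The symbols $|\cdot|$, $|\cdot|_1$ and $\|\cdot\|$ denote the maximum norm, the $\ell_1$ norm and the Euclidean (or Frobenius) norm. As in [13], $\overline D$ is the unit sphere in $R^n$ and $D(c,\kappa)=\{d\in\overline D:\|d-c\|\le\kappa\}$.

**Relaxations.** A *projected spectrahedron of order $N\ge1$* is a set
$$\{x\in R^n:\ \mathcal A(x,y)\in\mathcal S^N_+\text{ for some }y\text{ with }(x,y)\in\mathcal H\},$$
where $\mathcal H$ is an affine subspace and $\mathcal A$ is an affine map. The number of auxiliary variables $y$ and the coefficients are unrestricted. An LP with $N$ inequalities is the case of a diagonal $\mathcal A$.

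An *SDP relaxation of $F$ of size $N$* is a finite union $C\supseteq F$ of projected spectrahedra whose orders add up to $N$. For $D\subseteq\overline D$, let $N(F,D,\epsilon)$ be the least size of an SDP relaxation that satisfies (1) for every $d\in D$. Allowing unions strengthens the lower bounds. Our upper bounds on $N(F,D,\epsilon)$ each use a single LP.

**The sets $F_G$.** Let $G=(V,E)$ be a connected 4-regular simple graph, and let $m=|E|=2|V|$. Give each edge $e$ a vector $\xi_e\in R^7$ of variables. Let $x(\xi)\in R^{n_G}$ list all monomials of degree $1,\dots,8$ in $\xi=(\xi_e)$ whose variables belong to the four edges at some one vertex. Define
$$F_G\equiv\{x(\xi):|\xi|\le1\}\subseteq[-1,1]^{n_G},\qquad n_G\le\tbinom{36}{8}|V| .$$
This set is described by $-1\le x_i\le1$ for each monomial of degree one, and by one equation $x_l=x_ix_j$ for each other monomial, where $x_i$ has degree one. Counting an equation twice, we have $2n_G$ quadratic inequalities.

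**Local functions.** A function on a product set $\mathcal U^m$, with values in a vector space, is *$k$-local* if it is a sum of functions each depending on at most $k$ of the $m$ arguments. Let $Z_L=\{-L,\dots,L\}^m\subset\mathbb Z^m$. For a nonnegative quartic form $p$ on $R^m$, define
$$\operatorname{ldeg}p\equiv\min\{d:\text{ for every }L,\ p\text{ is a sum of squares of }d\text{-local functions on }Z_L\}.$$
Since $p=(\sqrt p)^2$, we have $\operatorname{ldeg}p\le m$.

**The kernel $s_p$.** For $u=(u^0,u^1)$ and $v=(v^0,v^1)$ in $R^2$, let
$$g(u,v)\equiv v^0-u^0-u^1v^1 .$$
This is the signed vertical distance from the line with intercept $u^0$ and slope $u^1$ to the point with ordinate $v^0$ and abscissa $v^1$. For $u,v\in(R^2)^m$ we apply $g$ block by block, so that $g(u,v)\in R^m$. Products of $m$-tuples are also taken block by block.

Write elements of $(R^7)^m$ as $\xi=(u,t,w',\theta')$ and $\eta=(v,t',w,\theta)$, where $t,t'\in R^m$ and the other entries lie in $(R^2)^m$. Define
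$$s_p(\xi,\eta)\equiv p\big(g(u-w-t\theta,\ v-w'-t'\theta')\big)\ \ge0 . \tag{2}$$
Let $\Omega=([-3,3]^7)^m$. We denote by $r(p,\epsilon)$ the least $N\ge1$ for which there are maps $P,Q:\Omega\to\mathcal S^N_+$ with
$$|P(\xi)\bullet Q(\eta)-s_p(\xi,\eta)|\le\epsilon\quad(\forall\xi,\eta\in\Omega).$$
No regularity of $P$ or $Q$ is assumed.

## 3 Main Results.

We first recall Algorithm 3.2 of [13], with $C_0=[-1,1]^n$ and $D_0=\{\pm e_1,\dots,\pm e_n\}$. Let $D_1\subseteq\overline D$ be a finite $\delta$-net, so that every unit vector is within distance $\delta$ of $D_1$. Put $\alpha_k(d)=\max\{d^Tx:x\in C_k\}$. Take the inequalities describing $F$, together with
$$\alpha_k(e)-e^Tx\ge0,\qquad(\alpha_k(e)-e^Tx)(\alpha_k(d)-d^Tx)\ge0\qquad(\forall e\in D_0,\ \forall d\in D_1), \tag{3}$$
and replace $xx^T$ in all of them by a symmetric matrix variable $X$. Then $C_{k+1}$ is the set of $x\in C_0$ for which this linear system has a solution $X$. By Lemma 4.2 of [13], $F\subseteq C_{k+1}\subseteq C_k$. Each $C_k$ is an LP relaxation of size at most $6n+2n|D_1|$.

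**Theorem 3.1** *There are absolute constants $a_0>0$ and $n_0$ such that the following holds for every $n\ge n_0$. There are a unit vector $c\in R^n$ and a compact set $F\subseteq[-1,1]^n$, described by $2n$ quadratic inequalities with coefficients $0,\pm1$ and at most three variables each, with these properties.*

*(i) For every $\kappa>0$ there is an $\epsilon_0=\epsilon_0(n,\kappa)>0$ such that*
$$N(F,\overline D,\epsilon)\ \ge\ N(F,D(c,\kappa),\epsilon)\ \ge\ \epsilon^{-a_0n}\qquad(0<\epsilon<\epsilon_0).$$

*(ii) For small $\epsilon$, the algorithm above with a suitable net produces, after finitely many iterations, a relaxation of size $O(\epsilon^{-2(n-1)})$ that satisfies (1) for all $d\in\overline D$. The implied constant depends on $n$.*

Part (i) does not depend on how the relaxation is found. It covers directions that are adapted to $F$ or changed between iterations, any number of iterations, and reformulations in additional variables. It also covers binary variables.

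**Corollary 3.2** *Let $F$, $c$, $\kappa$ and $\epsilon<\epsilon_0$ be as in Theorem 3.1. Suppose that a relaxation of $F$ is described by a linear matrix inequality of order $N$ with $b$ binary auxiliary variables and any number of continuous ones. If it satisfies (1) on $D(c,\kappa)$, then*
$$b+\log_2N\ \ge\ a_0\,n\log_2(1/\epsilon).$$

*Proof:* The relaxation is a union of $2^b$ projected spectrahedra of order $N$. ∎

For problems of small treewidth, Bienstock and Muñoz [2] construct LPs in which the treewidth takes the place of the dimension in the exponent. On the sets $F_G$, no SDP improves on such an exponent by more than absolute constants.

**Theorem 3.3** *Let $G$ be a connected 4-regular graph of treewidth $\tau$. There is a unit vector $c$ such that, for every $\kappa>0$ and all $\epsilon>0$ small enough in terms of $G$ and $\kappa$,*
$$\epsilon^{-(\tau/4000-1)}\ \le\ N(F_G,D(c,\kappa),\epsilon)\ \le\ N(F_G,\overline D,\epsilon)\ \le\ C_G\,\epsilon^{-28(\tau+1)},$$
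*where $C_G$ depends only on $G$.*

The source of these lower bounds is the following theorem, which is tight up to constants for every nonnegative quartic form.

**Theorem 3.4** *Let $p$ be a nonnegative quartic form on $R^m$. For all $\epsilon>0$ small enough in terms of $p$,*
$$\epsilon^{-(\operatorname{ldeg}p/432-1)}\ \le\ r(p,\epsilon)\ \le\ C_p\,\epsilon^{-7\operatorname{ldeg}p},$$
*where $C_p$ depends only on $p$.*

**Remark 3.5** One nonconvex inequality suffices for the lower bound of Theorem 3.1. Replace each equation $x_l=x_ix_j$ by the convex inequalities
$$\tfrac14(x_i+x_j)^2-y_l\le0,\qquad\tfrac14(x_i-x_j)^2-y_l+x_l\le0,$$
with a new variable $y_l$. Then require the sum of all these left-hand sides to be nonnegative. The resulting set has at most $2n$ coordinates and projects onto $F$, so its relaxations project onto relaxations of $F$.

## 4 Lemmas.

### 4.1 Outline of the Proofs.

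For a suitable form $p$, each function $s_p(\cdot,\eta)$ is the slack of a linear inequality valid for $F_G$. By Lemma 4.1, a small relaxation of $F_G$ then gives a small approximate factorization of $s_p$. A parity argument shows that $\operatorname{ldeg}p$ is at least a constant times the treewidth. The main work is therefore the lower bound in Theorem 3.4, which has two stages.

In the first stage (Lemma 5.1) we average the factors over $t$ and $t'$. This averages along lines of random slope. By Lemma 4.4, the averaged factors are nearly $k$-local at a small scale, where $k$ is of the order of $\log N/\log(1/\epsilon)$. On every finite configuration of lines $u$ and points $v$ we thus obtain an arbitrarily accurate factorization of $p(g(u,v))$ with $k$-local factors. The order of the matrices plays no further role, because Lemma 4.3 bounds $k$-local factors independently of it.

In the second stage (Lemma 5.2) we repeatedly subtract a square from one factor, using Lemma 4.5. The remainder need not be local, but it stays below a $k$-local function. We embed the configuration in a much larger one and average again. This makes the remainder nearly $O(k)$-local under vertical shifts, so the next square has low degree. The locality $k$ of the dominating function does not change, and the step can be repeated indefinitely. The contribution of the remainder tends to zero, which is impossible unless $\operatorname{ldeg}p=O(k)$.

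### 4.2 Factorizations.

The next two lemmas are versions of known facts; see [23, 10] and [4], respectively.

**Lemma 4.1** *Let $C$ be an SDP relaxation of size $N$. There are matrices $P(x)\in\mathcal S^{2N}_+$ for $x\in C$, and $Q(\ell)\in\mathcal S^{2N}_+$ for the affine functions $\ell$ that are nonnegative on $C$, such that $\ell(x)=P(x)\bullet Q(\ell)$.*

*Proof:* Consider one nonempty piece of $C$, the projection of $S=\{(x,y)\in\mathcal H:\mathcal A(x,y)\succeq0\}$. Let $z_0$ be a relative interior point of $S$. The kernel of $\mathcal A(z_0)$ is contained in that of $\mathcal A(z)$ for all $z\in S$, hence for all $z$ in the affine hull of $S$. After restriction to this hull and to the range of $\mathcal A(z_0)$, Slater's condition holds. By SDP duality, there are $Q\succeq0$ and $\mu\ge0$ such that
$$\ell(x)=\mathcal A(x,y)\bullet Q+\mu\quad\text{on }S.$$

Let $Q(\ell)$ be block diagonal, with one block $\operatorname{diag}(Q,\mu)$ for each piece. For $x\in C$, select a piece containing $x$ and a lift $y$. Let $P(x)$ have $\operatorname{diag}(\mathcal A(x,y),1)$ in that block and zeros elsewhere. The total order is at most $2N$. ∎

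**Lemma 4.2** *Let $P_i,Q_j\in\mathcal S^N_+$ be finite families with $P_i\bullet Q_j\le M$. They can be replaced by families with the same inner products such that $\operatorname{tr}P_i\le N$ and $\operatorname{tr}Q_j\le M$.*

*Proof:* The case where all $P_i$ vanish is trivial. Otherwise, compress all matrices to the sum of the ranges of the $P_i$. Let $\bar P$ maximize the determinant over the convex hull of the $P_i$. Replace $P_i$ by $\bar P^{-1/2}P_i\bar P^{-1/2}$ and $Q_j$ by $\bar P^{1/2}Q_j\bar P^{1/2}$, so that $\bar P=I$. First-order optimality gives $\operatorname{tr}(P_i-I)\le0$. Moreover, $\operatorname{tr}Q_j=\bar P\bullet Q_j\le M$. ∎

### 4.3 Local Functions and Averages along Lines.

**Lemma 4.3** *Let $|\mathcal U|=q$, and let $P:\mathcal U^m\to\mathcal S^N_+$ be $k$-local with mean $\bar P$. Then $P(u)\preceq3^mq^k\bar P$ for every $u$.*

*Proof:* By considering $y^TP(u)y$, it suffices to treat a scalar $k$-local function $f\ge0$. For $J\subseteq\{1,\dots,m\}$, let $f_J(u)$ be the mean of $f$ over the points that agree with $u$ on $J$. Möbius inversion gives
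$$f=\sum_I\ \sum_{J\subseteq I}(-1)^{|I\setminus J|}f_J .$$
The inner sum vanishes for a function that does not depend on some argument in $I$. Hence only the sets with $|I|\le k$ contribute. There are at most $3^m$ pairs $J\subseteq I$, and $0\le f_J\le q^{|J|}\bar f$. ∎

The next lemma is a product form of the classical fact that averaging along lines gains half a derivative; see [16]. Let $r\in\{1,2\}$. Let $f$ be a bounded Borel function with bounded support on $(R^r)^m\times[0,1]^m$, with values in a Euclidean space. Define
$$Tf(w,\theta)\equiv\int_{[0,1]^m}f(w+t\theta,t)\,dt\qquad\big(w\in(R^r)^m,\ \theta\in([0,1]^r)^m\big).$$
For $s\in(R^r)^m$, let $\Delta_i$ be the difference operator that shifts $w_i$ by $s_i$ and subtracts the unshifted value. Put
$$E_kf(s;w,\theta)\equiv\sum_{|I|>k}\Big(\prod_{i\in I}\Delta_i\Big)Tf(w,\theta).$$
The operator $E_k$ commutes with linear maps applied to the values of $f$.

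**Lemma 4.4**

*(i) For fixed $(w,\theta)$, the function $s\mapsto Tf(w+s,\theta)-E_kf(s;w,\theta)$ is $k$-local.*

*(ii) If $4\pi|s_i|_1\le\sigma\le1$ for all $i$, then*
$$\iint\|E_kf(s;w,\theta)\|^2\,dw\,d\theta\ \le\ 4^m\sigma^{k+1}\iint\|f(y,t)\|^2\,dy\,dt .$$

*Proof:* (i) We have $Tf(w+s,\theta)=\prod_i(1+\Delta_i)Tf(w,\theta)$. In the expansion of the product, the term indexed by $I$ depends only on the $s_i$ with $i\in I$.

(ii) Suppose first that $m=1$ and $f$ is scalar. By Jensen's inequality, $T$ has norm at most 1 between the $L^2$ spaces. The Fourier transform of $\Delta_1Tf$ in $w$, at frequency $\zeta$, is
$$(e^{\mathrm i\zeta^Ts}-1)\int_0^1\hat f(\zeta,t)\,e^{\mathrm it\zeta^T\theta}\,dt .$$
For $\zeta\ne0$ and $\theta$ uniform in $[0,1]^r$, the variable $\zeta^T\theta$ has density at most $1/|\zeta|$. By Plancherel's theorem in $t$, the mean over $\theta$ of the squared modulus of the integral is at most
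$$\frac{2\pi}{|\zeta|}\int_0^1|\hat f(\zeta,t)|^2dt .$$
Also $|e^{\mathrm i\zeta^Ts}-1|^2\le2|\zeta^Ts|\le2|\zeta|\,|s|_1$. Integrating over $\zeta$, we find that $\Delta_1T$ has squared norm at most $4\pi|s|_1$.

In general, $(\prod_{i\in I}\Delta_i)T$ is the tensor product of $m$ operators of these two kinds and the identity on the space of values. Its norm is therefore at most $\sigma^{|I|/2}$. Summing over at most $2^m$ sets $I$ gives the claim. ∎

### 4.4 Removing a Square.

**Lemma 4.5** *Let $P\succeq0$, $0\preceq R\preceq M$ and $M\succ0$. Then*
$$0\preceq RM^{-1}R\preceq R\qquad\text{and}\qquad(P\bullet R)^2\le(P\bullet RM^{-1}R)\,(P\bullet M).$$

*Proof:* The matrix $X=M^{-1/2}RM^{-1/2}$ satisfies $0\preceq X\preceq I$. Hence $0\preceq X^2\preceq X$, which gives the first assertion. The second is the Cauchy–Schwarz inequality for the matrices $P^{1/2}RM^{-1/2}$ and $P^{1/2}M^{1/2}$. ∎

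## 5 Proof of Theorem 3.4.

### 5.1 The Upper Bound.

Let $d=\operatorname{ldeg}p$. Round $\xi$ and $\eta$ to the grid of mesh $1/M$ in $\Omega$, where the integer $M=O(1/\epsilon)$ is large enough that $s_p$ changes by at most $\epsilon$.

The argument of $p$ in (2) is a vector of polynomials of degree at most 4 with integer coefficients. On the grid it therefore lies in $M^{-4}Z_L$ for some $L$. Its $i$th entry depends only on $\xi_i$ and $\eta_i$. By homogeneity of $p$, each $s_p(\cdot,\eta)$ is a sum of squares of $d$-local functions of the grid point $\xi$.

These functions form a space of dimension at most $2^m(6M+1)^{7d}$. Let $b(\xi)$ list a basis. Take $P(\xi)=b(\xi)b(\xi)^T$, and let $Q(\eta)$ be a Gram matrix of the sum of squares. This proves the upper bound.

### 5.2 Systems on Finite Configurations.

Let $a=\operatorname{ldeg}p/432-1$. The lower bound is trivial if $a\le0$, so let $a>0$. Suppose, for a contradiction, that
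$$r(p,\epsilon)\le\epsilon^{-a}\quad\text{for arbitrarily small }\epsilon>0. \tag{4}$$
Put $d=\operatorname{ldeg}p-1$ and $k=\lfloor(d-16)/24\rfloor$. Since $k+1\ge(\operatorname{ldeg}p-16)/24$, we have
$$d\ge24k+16,\qquad\frac{k+1}2\ge9a+8+\frac23 . \tag{5}$$

We now fix several constants, all depending only on $p$. Choose $L$ such that $p$ is not a sum of squares of $d$-local functions on $Z_L$. Such sums form a closed convex cone, since bounded sums have bounded Gram matrices in an orthonormal basis. By separation, there is a function $\lambda_0$ on $Z_L$ with
$$\sum_z\lambda_0(z)p(z)<0,\qquad\sum_z\lambda_0(z)f(z)^2\ge0\quad\text{for every }d\text{-local }f. \tag{6}$$
All sums over $z$ range over $Z_L$. For $\alpha>0$, put
$$\chi=e^{\alpha mL},\qquad\lambda(z)=\lambda_0(z)+(\chi-1)|\lambda_0(z)| .$$
Fix $\alpha$ so small that $\sum_z\lambda(z)p(z)<0$. By continuity, there are $\beta>0$ and $\gamma_0\in(0,1]$ such that
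$$\sum_z\lambda(z)p(y+z)\le-\beta-2\gamma_0\qquad(\forall y\in R^m,\ |y|\le\gamma_0). \tag{7}$$
Finally, let
$$A=1+\max_{|y|\le1}p(y),\qquad\mu_0=A(L+2)^4,\qquad A'=2\mu_0+1+A\sum_{s\in\mathbb Z^m}e^{-\alpha|s|_1}(L+2+|s|)^4,$$
$$\gamma_j=2^{-j}\gamma_0,\qquad\mu_{j+1}=\mu_j-\mu_j^2/A'\qquad(j=0,1,\dots).$$
The numbers $\mu_j$ are positive and decrease to $0$.

For $v\in(R^2)^m$ and $s\in\mathbb Z^m$, write $v\oplus s=(v^0+s,v^1)$. Then $g(u,v\oplus s)=g(u,v)+s$. A *configuration* is a pair $(\mathcal U,\mathcal V)$ of nonempty finite subsets of $R^2$. A point $v\in\mathcal V^m$ is a *center* if $v\oplus z\in\mathcal V^m$ for every $z\in Z_L$.

A *system of level $j$* on $(\mathcal U,\mathcal V)$ consists of maps $P:\mathcal U^m\to\mathcal S^N_+$ and $Q,R:\mathcal V^m\to\mathcal S^N_+$, of any finite order $N$, with the following properties.

**(S1)** $P$ and $Q$ are $k$-local, and $R(v)\preceq Q(v)$ for all $v$.

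**(S2)** $P(u)\bullet Q(v)\le A\,(2-\gamma_j+|g(u,v)|)^4$ for all $u$ and $v$.

**(S3)** If $v$ is a center and $|g(u,v)|\le\gamma_j$, then the function $\varphi(z)=P(u)\bullet R(v\oplus z)$ satisfies
$$\varphi(z)\le\mu_j\quad(\forall z\in Z_L),\qquad\sum_z\lambda(z)\varphi(z)\le-\beta-\gamma_j .$$

In the next two proofs, $h$ is a small parameter. Constants in $O(\cdot)$ may depend on $p$, $j$ and $(\mathcal U,\mathcal V)$. They never depend on $h$ or on the order of the matrices.

**Lemma 5.1** *Under (4), every configuration carries a system of level 0.*

*Proof:* Take a small $\epsilon$ as in (4), let $h=\epsilon^{1/9}$, and take a factorization $P^*,Q^*$ of order $N\le h^{-9a}$. Round its arguments to a sufficiently fine grid and apply Lemma 4.2. We may then assume that $P^*$ and $Q^*$ are Borel functions with
$$|P^*\bullet Q^*-s_p|\le2h^9,\qquad\operatorname{tr}P^*\le N,\qquad\operatorname{tr}Q^*=O(1).$$

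For $u\in\mathcal U^m$ and $v\in\mathcal V^m$, put $u_h=(h^2u^0,hu^1)$ and $v_h=(h^2v^0,hv^1)$. Then $g(u_h,v_h)=h^2g(u,v)$. For parameters $w,\theta,w',\theta'\in([0,1]^2)^m$, define
$$\tilde P(u)=\int_{[0,1]^m}P^*(w+u_h+t\theta,\,t,\,w',\,\theta')\,dt,$$
$$\tilde Q(v)=\int_{[0,1]^m}Q^*(w'+v_h+t'\theta',\,t',\,w,\,\theta)\,dt' .$$
All arguments lie in $\Omega$ when $h$ is small. By (2),
$$|\tilde P(u)\bullet\tilde Q(v)-h^8p(g(u,v))|\le2h^9 . \tag{8}$$

Apply Lemma 4.4, with $r=2$ and $\sigma=O(h)$, to $P^*(\cdot,\cdot,w',\theta')$ and to $Q^*(\cdot,\cdot,w,\theta)$, both extended by zero. It gives symmetric matrices $E(u)$ and $E'(v)$ such that $\tilde P-E$ and $\tilde Q-E'$ are $k$-local. It also shows that the mean of
$$N^{-2}\sum_u\|E(u)\|^2+\sum_v\|E'(v)\|^2$$
over the four parameters is $O(h^{k+1})$. Fix parameters at which this quantity does not exceed its mean. Then
$$e\equiv\max_u\|E(u)\|=O(Nh^{(k+1)/2}),\qquad e'\equiv\max_v\|E'(v)\|=O(h^{(k+1)/2}).$$

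Define
$$P=\tilde P-E+eI,\qquad Q=R=h^{-8}(\tilde Q-E'+e'I).$$
These maps are positive semidefinite and $k$-local, so (S1) holds. By the trace bounds and (5),
$$|h^8P\bullet Q-\tilde P\bullet\tilde Q|\le2e\operatorname{tr}\tilde Q+2e'\operatorname{tr}\tilde P+4Nee'=O(h^{8+2/3}).$$
Together with (8), this gives
$$P(u)\bullet Q(v)=p(g(u,v))+O(h^{2/3}).$$
For small $h$, the definition of $A$ yields (S2). The first inequality in (S3) follows from (S2), and the second follows from (7). ∎

**Lemma 5.2** *If every configuration carries a system of level $j$, then every configuration carries a system of level $j+1$.*

*Proof:* Let $(\mathcal U,\mathcal V)$ be given.

*(i) A family of embeddings.* Fix $\omega>0$ such that $\omega|u^1|\le\gamma_{j+1}/2$ for all $u\in\mathcal U$. Let $h$ be the reciprocal of a large integer, and let $[\cdot]$ round every coordinate down to a multiple of $h^2$. For $w,\theta,t\in[0,1]^m$, define
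$$\Phi(u)=\Big[\Big(u^0+\frac wh,\ u^1+\frac\theta{\omega h}\Big)\Big],\qquad\Psi_t(v)=\Big[\Big(v^0+\frac{w+\theta v^1/\omega+\theta t}h,\ v^1+\omega t\Big)\Big].$$
Before rounding, the value of $g$ at this pair is exactly $g(u,v)-\omega tu^1$. Rounding changes it by $O(h)$ and commutes with integer shifts. Hence, for small $h$,
$$|g(\Phi(u),\Psi_t(v))-g(u,v)|\le\gamma_{j+1},\qquad\Psi_t(v\oplus s)=\Psi_t(v)\oplus s . \tag{9}$$

Let $Y=2+L+\max_{v\in\mathcal V}|v^1|/\omega$. For a large enough constant $C$, the set
$$\mathcal W=h^2\mathbb Z^2\cap[-C/h,C/h]^2$$
contains every block of $\Phi(u)$, and every block of $[(v^0+y/h,\ v^1+\omega t)]$ with $|y|\le Y$, for all $u\in\mathcal U^m$, $v\in\mathcal V^m$ and all parameters. In particular it contains the blocks of $\Psi_t(v)$. We have $|\mathcal W|=O(h^{-6})$.

Take a system $(P,Q,R)$ of level $j$ on $(\mathcal W,\mathcal W)$. It does not depend on $w$ or $\theta$. Put
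$$\tilde P(u)=P(\Phi(u)),\qquad\tilde Q(v)=\int_{[0,1]^m}Q(\Psi_t(v))\,dt,\qquad\tilde R(v)=\int_{[0,1]^m}R(\Psi_t(v))\,dt .$$
The maps $\Phi$ and $\Psi_t$ act block by block, so this triple satisfies (S1). By (9) and $\gamma_j=2\gamma_{j+1}$, it satisfies (S2) at level $j+1$.

Suppose that $v$ is a center and $|g(u,v)|\le\gamma_{j+1}$. By (9), each $\Psi_t(v)$ is a center for $\mathcal W$, and $|g(\Phi(u),\Psi_t(v))|\le\gamma_j$. Averaging (S3) over $t$, we see that $\tilde\varphi(z)=\tilde P(u)\bullet\tilde R(v\oplus z)$ satisfies
$$0\le\tilde\varphi(z)\le\mu_j,\qquad\sum_z\lambda(z)\tilde\varphi(z)\le-\beta-\gamma_j . \tag{10}$$

*(ii) The choice of $w$ and $\theta$.* Let $K=3^m|\mathcal W|^k$, and let $\bar P,\bar Q$ be the means of $P,Q$ over $\mathcal W^m$. Put
$$\hat P=K\bar P,\qquad\hat Q=K\bar Q+\iota I,\qquad B=1+\hat P\bullet\hat Q,$$
where $\iota>0$ satisfies $\iota\operatorname{tr}\hat P\le1$. By Lemma 4.3, $P\preceq\hat P$ and $R\preceq Q\preceq\hat Q$ everywhere. On $\mathcal W\times\mathcal W$ we have $|g|=O(h^{-2})$, so (S2) gives
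$$B=O(h^{-12k-8}). \tag{11}$$

For each center $v\in\mathcal V^m$, define
$$f_v(y,t)=R\big([(v^0+y/h,\ v^1+\omega t)]\big)\quad\text{if }|y|\le Y,$$
and $f_v(y,t)=0$ otherwise. With $r=1$ in the definition of $T$,
$$\tilde R(v\oplus z)=Tf_v(w+\theta v^1/\omega+hz,\ \theta)\qquad(\forall z\in Z_L).$$
Let $E_v(z)=E_df_v(hz;\ w+\theta v^1/\omega,\ \theta)$. By Lemma 4.4 (i),
$$z\mapsto\tilde R(v\oplus z)-E_v(z)\quad\text{is }d\text{-local on }Z_L. \tag{12}$$

By Lemma 4.5, every value of $R$ satisfies
$$\|\hat P^{1/2}R\hat Q^{-1/2}\|^2=\hat P\bullet R\hat Q^{-1}R\le\hat P\bullet R\le B .$$
Apply Lemma 4.4 (ii) to $\hat P^{1/2}f_v\hat Q^{-1/2}$. For fixed $\theta$, the map $w\mapsto w+\theta v^1/\omega$ is a translation. Hence the mean of $\|\hat P^{1/2}E_v(z)\hat Q^{-1/2}\|^2$ over $w,\theta\in[0,1]^m$ is $O(Bh^{d+1})$. The number of pairs $(v,z)$ does not depend on $h$. We can therefore fix $w$ and $\theta$ such that
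$$\|\hat P^{1/2}E_v(z)\hat Q^{-1/2}\|^2=O(Bh^{d+1})\quad\text{for all centers }v\text{ and all }z\in Z_L. \tag{13}$$

*(iii) The new remainder.* For $v\in\mathcal V^m$, define
$$M(v)=\frac1B\hat Q+\sum_{s\in\mathbb Z^m:\ v\oplus s\in\mathcal V^m}e^{-\alpha|s|_1}\tilde R(v\oplus s),$$
$$R'(v)=\tilde R(v)-\tilde R(v)M(v)^{-1}\tilde R(v).$$
We have $M(v)\succ0$ and $M(v)\succeq\tilde R(v)$, so Lemma 4.5 gives $0\preceq R'\preceq\tilde R\preceq\tilde Q$. Thus $(\tilde P,\tilde Q,R')$ satisfies (S1) and (S2) at level $j+1$.

It remains to verify (S3). Fix a center $v$ and a $u$ with $|g(u,v)|\le\gamma_{j+1}$. A shift by $z\in Z_L$ changes each weight in the definition of $M$ by a factor of at most $\chi$. Hence
$$\chi^{-1}M(v)\preceq M(v\oplus z)\preceq\chi M(v). \tag{14}$$
From $\tilde P(u)\bullet\hat Q\le B$ and (S2) at level $j+1$, we also obtain
$$\tilde P(u)\bullet M(v\oplus z)\le1+A\sum_se^{-\alpha|s|_1}(L+2+|s|)^4\le A'. \tag{15}$$

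The function in (S3) is $\varphi=\tilde\varphi-\psi$, where
$$\psi(z)=\tilde P(u)\bullet\tilde R(v\oplus z)M(v\oplus z)^{-1}\tilde R(v\oplus z).$$
By Lemma 4.5 and (15), $\tilde\varphi^2/A'\le\psi\le\tilde\varphi$. The function $y\mapsto y-y^2/A'$ is increasing on $[0,\mu_0]$, because $A'\ge2\mu_0$. With (10), this gives $\varphi\le\mu_{j+1}$.

*(iv) The removed part is nearly a sum of local squares.* Freeze $M$ at the center, and put
$$\psi_0(z)=\|\tilde P(u)^{1/2}\tilde R(v\oplus z)M(v)^{-1/2}\|^2 .$$
By (14), $|\psi_0-\psi|\le(\chi-1)\psi$. Therefore $\psi_0\le\chi\mu_0$, and the definition of $\lambda$ gives
$$\sum_z\lambda(z)\psi(z)\ge\sum_z\lambda_0(z)\psi_0(z). \tag{16}$$

We have $\tilde P(u)\preceq\hat P$ and $M(v)^{-1}\preceq B\hat Q^{-1}$. By (13), (11) and (5),
$$\|\tilde P(u)^{1/2}E_v(z)M(v)^{-1/2}\|^2=O(B^2h^{d+1})=O(h^{d+1-24k-16})=O(h).$$
Since $\psi_0$ is bounded by $\chi\mu_0$, it follows that $\psi_0(z)$ differs by $O(h^{1/2})$ from
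$$\|\tilde P(u)^{1/2}\big(\tilde R(v\oplus z)-E_v(z)\big)M(v)^{-1/2}\|^2 .$$
By (12), this last function is a sum of squares of $d$-local functions of $z$. Hence (6) and (16) give $\sum_z\lambda(z)\psi(z)\ge-O(h^{1/2})$. Using (10), we conclude that
$$\sum_z\lambda(z)\varphi(z)\le-\beta-\gamma_j+O(h^{1/2})\le-\beta-\gamma_{j+1}$$
when $h$ is small. This proves (S3). ∎

*Proof of the lower bound in Theorem 3.4:* Under (4), Lemmas 5.1 and 5.2 give a system of every level $j$ on the configuration
$$\mathcal U=\{(0,0)\},\qquad\mathcal V=\{-L,\dots,L\}\times\{0\}.$$
Apply (S3) with $u=v=0$. Since $0\le\varphi\le\mu_j$, we obtain
$$-\beta\ \ge\ \sum_z\lambda(z)\varphi(z)\ \ge\ -\mu_j\sum_z|\lambda(z)| .$$
The right-hand side tends to $0$ as $j\to\infty$, whereas $\beta>0$. Hence (4) is false. ∎

## 6 Proof of Theorem 3.3.

We need a nonnegative form that follows the sparsity of $G$ and has large $\operatorname{ldeg}$. The functional in the next proof is that of Grigoriev [11] and Schoenebeck [19] for an inconsistent parity system. For the connection between such systems and treewidth, see also [8].

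**Lemma 6.1** *If $\tau\ge16$, there is a nonnegative quartic form $p$ on $R^E$ with $\operatorname{ldeg}p>\tau/8$, each of whose monomials involves only edges at a single vertex.*

*Proof:* Choose signs $\sigma_\nu\in\{\pm1\}$, $\nu\in V$, whose product is $-1$. Let
$$p_0(z)=\sum_{\nu\in V}\Big(\sum_{e\ni\nu}z_e^4-4\sigma_\nu\prod_{e\ni\nu}z_e\Big).$$
Each summand is nonnegative by the arithmetic-geometric mean inequality. Suppose that $p_0(z)=0$ with $z\ne0$. Since $G$ is connected, all $|z_e|$ are equal and nonzero, and the product at $\nu$ has sign $\sigma_\nu$. Multiplying over all vertices gives $\prod_ez_e^2<0$, which is absurd. Thus $p_0$ is positive definite, and
$$p=p_0-b\sum_ez_e^4$$
is nonnegative for some $b\in(0,1]$.

Let $d=\lfloor\tau/8\rfloor\ge2$. By the theorem of Seymour and Thomas [20], $G$ has a bramble of order $\tau+1$. This is a family of connected vertex sets, any two of which intersect or are joined by an edge, such that every set of at most $\tau$ vertices is avoided by some member.

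Call $S\subseteq E$ a *cut* if it is the edge boundary of a vertex set. The two sides of a cut are determined by $S$, since $G$ is connected; one side is empty when $S=\emptyset$. If $|S|\le2d$, some members of the bramble avoid all endpoints of $S$, and all such members lie on the same side. Let $U(S)$ be the other side.

Let $S$, $S'$ and $S\triangle S'$ be cuts of size at most $2d$. Some member avoids the at most $8d$ endpoints of $S\cup S'$, and so it lies outside both $U(S)$ and $U(S')$. The boundary of $U(S)\triangle U(S')$ is $S\triangle S'$. Therefore
$$U(S\triangle S')=U(S)\triangle U(S'). \tag{17}$$

Write $z^S=\prod_{e\in S}z_e$. Define a linear functional $\Lambda$ on functions on $\{\pm1\}^E$ by
$$\Lambda(z^S)=\prod_{\nu\in U(S)}\sigma_\nu\quad\text{if }S\text{ is a cut with }|S|\le2d,$$
and $\Lambda(z^S)=0$ otherwise. Among edge sets of size at most $d$, call $I$ and $J$ equivalent if $I\triangle J$ is a cut. For inequivalent sets, $\Lambda(z^Iz^J)=0$. Within a class with representative $I_0$, (17) gives
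$$\Lambda(z^Iz^J)=\Lambda(z^{I\triangle I_0})\,\Lambda(z^{J\triangle I_0}).$$
The matrix $(\Lambda(z^Iz^J))$ is thus block diagonal with positive semidefinite blocks. Hence $\Lambda(f^2)\ge0$ for every $d$-local $f$.

We have $\Lambda(1)=1$. If $S$ consists of the four edges at $\nu$, then $U(S)=\{\nu\}$ and $\Lambda(z^S)=\sigma_\nu$. It follows that $\Lambda(p_0)=0$ and $\Lambda(p)=-bm<0$. Since $\{\pm1\}^E\subseteq Z_1$, we conclude that $\operatorname{ldeg}p\ge d+1>\tau/8$. ∎

*Proof of Theorem 3.3:* (i) We begin with the lower bound. It is trivial for $\tau\le4000$, so let $\tau>4000$ and take $p$ from Lemma 6.1. The entry indexed by $e$ in the argument of $p$ in (2) has degree at most 2 in $\xi_e$ and involves no other block of $\xi$. Hence
$$s_p(\xi,\eta)=c_0(\eta)-c(\eta)^Tx(\xi)$$
for polynomial maps $c_0(\cdot)$ and $c(\cdot)$. Since $s_p\ge0$, the inequality $c(\eta)^Tx\le c_0(\eta)$ is valid for $F_G$. The polynomial $s_p(\cdot,0)$ is not constant, so $c(0)\ne0$. Let $c=c(0)/\|c(0)\|$.

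Assign weights to the variables as follows:

- weight 1 to $t$, $t'$, $\theta^1$, $\theta'^1$;
- weight 2 to $u^1$, $v^1$, $w^1$, $w'^1$;
- weight 3 to $\theta^0$, $\theta'^0$;
- weight 4 to $u^0$, $v^0$, $w^0$, $w'^0$.

Let $\pi_\rho$ multiply each variable by $\rho$ raised to its weight. Then
$$s_p(\pi_\rho\xi,\pi_\rho\eta)=\rho^{16}s_p(\xi,\eta).$$
Given $\kappa$, fix $\rho\in(0,1/3]$ so small that, for all $\eta\in\Omega$, the vector $c(\pi_\rho\eta)$ is nonzero and its direction lies in $D(c,\kappa)$.

Let $C$ be a relaxation of size $N$ satisfying (1) on $D(c,\kappa)$. For $\eta\in\Omega$, the affine function
$$\ell_\eta(x)=\rho^{-16}\big(c_0(\pi_\rho\eta)-c(\pi_\rho\eta)^Tx+\epsilon\|c(\pi_\rho\eta)\|\big)$$
is nonnegative on $C$. For $\xi\in\Omega$ we have $x(\pi_\rho\xi)\in F_G$, and
$$|\ell_\eta(x(\pi_\rho\xi))-s_p(\xi,\eta)|\le C'\epsilon,$$
where $C'$ depends only on $G$ and $\kappa$. For small $\epsilon$, Lemma 4.1 and Theorem 3.4 now give
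$$2N\ \ge\ r(p,C'\epsilon)\ \ge\ (C'\epsilon)^{-(\tau/3456-1)} .$$
Since $3456<4000$, this implies $N\ge\epsilon^{-(\tau/4000-1)}$ for all sufficiently small $\epsilon$.

(ii) The upper bound uses the standard tree decomposition construction; compare [2]. Let $n=n_G$. Choose a grid $\Gamma\subseteq[-1,1]^7$ with $O(\epsilon^{-7})$ points such that every point of the cube is within $\epsilon/(8\sqrt n)$ of $\Gamma$ in the maximum norm. Let $H$ be the convex hull of $\{x(\xi):\xi\in\Gamma^E\}$. Each monomial is 8-Lipschitz on the cube. Hence $H+[-\epsilon/\sqrt n,\epsilon/\sqrt n]^n$ contains $F_G$ and satisfies (1) for all $d\in\overline D$.

Take a tree decomposition of $G$ of width $\tau$, and replace each bag by the set of edges meeting it. The new bags have at most $4(\tau+1)$ edges. Those containing a given edge form a subtree, and the four edges at any vertex lie in a common bag.

For each new bag, introduce a probability distribution on the assignments of points of $\Gamma$ to its edges. Require adjacent bags to have equal marginals on their intersection. Gluing along the tree shows that such families are exactly the marginals of distributions on $\Gamma^E$. The expectation of each monomial is a linear function of the distribution on one bag. Thus $H$ is the projection of an LP with $O(|\Gamma|^{4(\tau+1)})$ inequalities, and the added cube needs $2n$ more. ∎

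## 7 Proof of Theorem 3.1.

Random 4-regular graphs have edge expansion bounded below by a positive constant, with probability tending to one [3]. A graph of treewidth $\tau$ has a set of at most $\tau+1$ vertices whose removal leaves no component with more than half of the vertices. Consequently, on every sufficiently large number of vertices there is a connected 4-regular graph with $\tau\ge a_1|V|$, where $a_1>0$ is absolute.

Take such a graph $G$ with $|V|=\lfloor n/\binom{36}8\rfloor$, and let
$$F=F_G\times[-1,1]^{n-n_G}.$$
This set has a description of the required form.

(i) Extend the vector $c$ of Theorem 3.3 by zeros. A relaxation of $F$ that satisfies (1) on $D(c,\kappa)$ projects to a relaxation of $F_G$ of the same size that satisfies (1) on the corresponding cap. Since $\tau=\Omega(n)$, the assertion follows from Theorem 3.3.

(ii) We give a quantitative form of the farthest-point argument of [13]; compare [22]. Constants in this part may depend on $n$. Let $\delta$ be small, and put $\rho=\delta^{-1/2}$ and $C_\infty=\bigcap_kC_k$.

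Fix a unit vector $d_0$, and let $\hat x$ be a point of $C_\infty$ farthest from $-\rho d_0$. This point maximizes $d_0^Tx+\|x\|^2/(2\rho)$ over $C_\infty$, so
$$\max\{d_0^Tx:x\in C_\infty\}\le d_0^T\hat x+\frac n{2\rho}. \tag{18}$$
Write $\hat x+\rho d_0=\hat\rho w$ with $\|w\|=1$, where $0<\hat\rho\le\rho+\sqrt n$. The set $C_\infty$ lies in the ball of radius $\hat\rho$ about $-\rho d_0$. Therefore, for $d\in D_1$,
$$\lim_{k\to\infty}\alpha_k(d)-d^T\hat x\ \le\ \hat\rho(1-d^Tw)=\tfrac12\hat\rho\,\|d-w\|^2 . \tag{19}$$

Let $X_k$ witness $\hat x\in C_{k+1}$, and let $y$ be a nonzero row of $X_k-\hat x\hat x^T$. The linearized products in (3), with $e=\pm e_i$, give
$$|y^Td|\le2(\alpha_k(d)-d^T\hat x)\qquad(\forall d\in D_1). \tag{20}$$
Choose $\bar y=\pm y/\|y\|$ with $\bar y^Tw\ge0$. The unit vector $d^*$ in the direction of $w+4\delta\bar y$ satisfies $\|d^*-w\|\le4\delta$ and $\bar y^Td^*\ge2\delta$. Hence some $d\in D_1$ satisfies $\|d-w\|\le5\delta$ and $\bar y^Td\ge\delta$. Since $D_1$ is finite, (19) and (20) yield
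$$\|y\|\le25\hat\rho\delta+o(1)\qquad(k\to\infty).$$

The linearization of an equation $x_l=x_ix_j$ states that $\hat x_l=(X_k)_{ij}$. Thus $\hat x$ satisfies each such equation to within $25\hat\rho\delta=O(\sqrt\delta)$. By induction on the degree of the monomials, $\hat x$ is within distance $O(\sqrt\delta)$ of $F$. Together with (18), this shows that $C_\infty$ satisfies (1) in every direction with error $O(\sqrt\delta)$.

Choose $\delta=\Theta(\epsilon^2)$ so that this error is at most $\epsilon/2$, and take a net with $O(\delta^{-(n-1)})$ elements. The compact sets $C_k$ decrease to $C_\infty$, so some $C_k$ satisfies (1) for all $d\in\overline D$. Its size is $O(\epsilon^{-2(n-1)})$. ∎

## 8 Concluding Discussions.

(A) The results are asymptotic in $\epsilon$ for fixed $n$. Each application of Lemma 5.2 enlarges the configuration, so the threshold $\epsilon_0$ given by the proof is extremely small. We have not shown that the bound $\epsilon^{-\Omega(n)}$ holds uniformly between this range and the constant accuracy treated in [17]. The constant $a_0$ is also very small. We have not tried to optimize it, and by [5] it cannot exceed $1/2$.

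(B) The lower bounds concern one relaxation that serves all directions in a cap. This restriction is necessary, since for a single direction a half-space is an exact relaxation. In particular, Theorem 3.1 does not bound the work of a method that seeks only the optimal value for one objective, as the localized method of [13] may. It shows that, around suitable directions, accuracy on any fixed neighborhood already needs an exponent of the same order as accuracy on the whole sphere.

(C) Theorem 3.4 identifies the exponent, up to constants, for the kernels $s_p$. It would be useful to have an invariant of a general semialgebraic set that plays the role of $\operatorname{ldeg}p$, and so indicates when a net of directions can be replaced by a much smaller semidefinite description.
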